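\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ee}{{\bf E}}
\newcommand{\pp}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Classifying Tails by the Gap in the Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that the error of the Chernoff bound identifies the tail to which it is applied. We consider laws with a steep moment generating function and no atom at the upper endpoint. Their {\it gap} is the ratio of the tail to its Chernoff bound $e^{-I}$, regarded as a function of $I$. If the exponential tilts of one law have bounded skewness, then a second law has the same gap, on average and in the limit, if and only if the two invariants $I'^2/I''$ are asymptotically equal. No density or smoothness is assumed. Without assuming bounded skewness, we characterize by their gaps the three classes of laws whose tilted skewness converges, and we determine when the lower bound of Theodosopoulos is logarithmically sharp.
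\end{abstract}

\maketitle

\section{Introduction}

This paper solves an inverse problem for the Chernoff bound $\mu(X\geq y)\leq e^{-I(y)}$ \cite{chernoff}. Suppose that we are told only by what factor the bound fails, asymptotically, when its value is $e^{-t}$. We ask how much of the moment generating function can be recovered.

The question comes from \cite{theo}. There a lower bound for the tail is obtained by applying the Chernoff bound to a tilted measure, and the problem is raised of classifying moment generating functions by their asymptotic gaps. We treat both the gap between the two bounds and the gap between the Chernoff bound and the true tail. Throughout, the moment generating function is finite near the origin and steep on the right, and the law has no atom at its upper endpoint.

Our main result concerns laws whose tilts have bounded skewness. This class contains every log-concave density, as well as lattice laws such as the Poisson and the geometric. For these laws the locally averaged gap and the function $I'^2/I''$ determine each other asymptotically, and the latter encodes the moment generating function up to an affine change of $X$. The gap need not converge or vary regularly in any sense.

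When the gap is regular, bounded skewness follows and the conclusions become explicit. The ratio of the tail to its Chernoff bound has a limit in $(0,1)$ if and only if the tail is regularly varying, with positive index, at a finite endpoint. If instead
$$\mu(X\geq y)\sim c\,I(y)^{-1/2}e^{-I(y)},\qquad 0<2\pi c^2<1,$$
then $-\log\mu(X\geq y)$ is regularly varying with index $1/(1-2\pi c^2)$. Thus the constant in the prefactor dictates the order of the exponent.

Earlier asymptotic results deduce the gap from regularity of the density, or from regularity of the transform together with a Tauberian condition \cite{bkr93,bks,bnk,fy,jensen}. We start from the gap, as in the Mercerian theorems of Drasin and Shea \cite{drasin,bgt}. Those theorems rest on a linear convolution equation. The optimization in the Chernoff bound makes our equation nonlinear, and for a general gap it has no translation invariance. We prove uniqueness by attaching a Markov chain to each of two solutions. The difference of their rate functions is a supermartingale for one chain and a submartingale for the other.

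The next section defines the gap and states the classification. The third section compares it with existing estimates and settles the logarithmic sharpness of the bound in \cite{theo}. The fourth proves the uniqueness theorem and deduces the classification.

\section{The Gap as an Invariant}

Let $X$ have law $\mu$, and let $g(\xi)\doteq\ee[e^{\xi X}]$ be finite near $0$. Put $\Lambda\doteq\log g$ and $I(y)\doteq\sup_\xi\{\xi y-\Lambda(\xi)\}$. Let $\xi^*$ and $y^*$ be the upper endpoints of the domain of $\Lambda$ and of the support of $\mu$. We call $\mu$ {\it admissible} if $\Lambda'(\xi)\to y^*$ as $\xi\uparrow\xi^*$ and $\mu$ has no atom at $y^*$. The first condition is automatic when $\xi^*=\infty$.

For an admissible law, $I$ increases from $0$ to $\infty$ on $(\ee[X],y^*)$, and its derivative $\Xi$ is the inverse of $\Lambda'$. We take the exponent $t=I(y)$ as the variable and write $y(t)$ and $\xi(t)\doteq\Xi(y(t))$. The tilted law
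$$\mu_t(dx)\doteq e^{\xi(t)x-\Lambda(\xi(t))}\mu(dx)$$
has mean $y(t)$. Denote its standard deviation by $\sigma(t)$ and its skewness by $2\kappa(t)$. We call an admissible law {\it tame} if $\kappa$ is bounded. The two functions to be compared are
$$G(t)\doteq e^{t}\mu(X\geq y(t)),\qquad \rho(t)\doteq\xi(t)\sigma(t)=\frac{I'}{\sqrt{I''}}\,(y(t)).$$
The first is the {\it gap}, and $0<G\leq1$. We set $G=0$ on $(-\infty,0]$. Neither function changes under increasing affine maps of $X$.

Let $r(t)\doteq\int_0^{\xi(t)}\sqrt{\Lambda''}$ be the Fisher length along the family of tilts. Then
\begin{equation}
d\xi=\frac{dr}{\sigma},\quad dy=\sigma\,dr,\quad dt=\rho\,dr,\quad d\log\sigma=\kappa\,dr,\quad d\rho=(1+\kappa\rho)\,dr, \label{eq:dr}
\end{equation}
and consequently
\begin{equation}
\frac{d\log\xi}{dt}=\frac1{\rho^2},\qquad \frac{dy}{dt}=\frac1\xi. \label{eq:ode}
\end{equation}
So $\rho$ determines $I$ to the right of the mean, and hence $g$, up to an affine change of $X$. For a tame law, (\ref{eq:dr}) shows that $r(t)\to\infty$. It also shows that, for $r\geq1$, $\rho$ is bounded below and $\log\rho$ is Lipschitz in $r$. All limits in the following statements are taken as $t\to\infty$.

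\begin{theorem}
\label{main}
Let $\mu_1$ be tame and let $\mu_2$ be admissible. The following are equivalent:
\begin{enumerate}
\item[(i)] $\rho_2(t)\sim\rho_1(t)$.
\item[(ii)] For every continuous function $\varphi$ with compact support,
$$\int_0^\infty\varphi\big(r_1(s)-r_1(t)\big)\big(G_2(s)-G_1(s)\big)\,ds\longrightarrow0.$$
\end{enumerate}
They hold in particular if $G_2\sim G_1$. When they hold, $\mu_2$ is tame, and the corresponding moments of the two standardized tilts differ by $o(1)$.
\end{theorem}

The averaging in (ii) is what accommodates lattice laws, whose gaps oscillate between consecutive atoms. The next theorem does not assume tameness.

\begin{theorem}
\label{three}
Let $\mu$ be admissible and let $0<\alpha<\infty$.
\begin{enumerate}
\item[(a)] $G(t)\to\alpha^\alpha e^{-\alpha}/\Gamma(\alpha+1)$ if and only if $\kappa(t)\to-\alpha^{-1/2}$. This happens if and only if $y^*<\infty$ and $\mu(X\geq y^*-s)$ is regularly varying with index $\alpha$ as $s\downarrow0$.
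\item[(b)] $\int_t^{at}G\to\big(\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\big)\log a$ for every $a>0$ if and only if $\kappa(t)\to\alpha^{-1/2}$. This happens if and only if $\xi^*<\infty$ and $g(\xi^*-s)$ is regularly varying with index $-\alpha$ as $s\downarrow0$.
\item[(c)] There is a function $R(t)\to\infty$ with $\int_t^{t+aR(t)}G\to a$ for every real $a$ if and only if $\kappa(t)\to0$. In that case $R\sim\sqrt{2\pi}\,\rho$.
\end{enumerate}
\end{theorem}

By Stirling's formula, the constants in (a) and (b) take every value in $(0,1)$ and in $(0,\infty)$ respectively. These two cases therefore cover the gaps $G\to c<1$ and $G\sim c/t$. The intermediate powers belong to case (c).

\begin{corollary}
\label{power}
Let $\mu$ be admissible and suppose that $G\sim1/R$, where $R$ is a $C^1$ function with $R\to\infty$ and $R'\to0$. Then, as $y\uparrow y^*$,
\begin{equation}
\mu(X\geq y)\sim\frac{\sqrt{\Xi'(y)}}{\sqrt{2\pi}\,\Xi(y)}\,e^{-I(y)}. \label{eq:esscher}
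\end{equation}
In particular, let $G(t)\sim ct^{-\beta}$ with $c>0$ and $0<\beta<1$, and put $\gamma\doteq2\pi c^2$.
\begin{enumerate}
\item If $\beta<\frac12$, then $y^*<\infty$ and $-\log(y^*-y)\sim\gamma I(y)^{1-2\beta}/(1-2\beta)$.
\item If $\beta=\frac12$ and $\gamma<1$, then $y^*=\infty$ and $I$ is regularly varying with index $1/(1-\gamma)$. If $\beta=\frac12$ and $\gamma>1$, then $y^*<\infty$ and $I(y^*-s)$ is regularly varying with index $1/(1-\gamma)$ as $s\downarrow0$.
\item If $\beta>\frac12$, then $\xi^*<\infty$ and
$$\xi^*y-I(y)\sim\frac{\gamma\,(\xi^*y)^{2-2\beta}}{(2\beta-1)(2-2\beta)}.$$
\end{enumerate}
\end{corollary}
\begin{proof}
Since $R'\to0$, we have $R(t+aR(t))/R(t)\to1$ locally uniformly in $a$. Theorem \ref{three}(c) then gives $G\sim1/(\sqrt{2\pi}\rho)$, which is (\ref{eq:esscher}). For a power gap, (\ref{eq:ode}) becomes $(\log\xi)'\sim\gamma t^{-2\beta}$ and $y'=1/\xi$. The three statements follow by integration; for the last one use $(\xi^*y-t)'=\xi^*/\xi-1$.
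\end{proof}

Tameness cannot be dropped from Theorem \ref{main}. Let $\mu_i(X\geq-s)=(\log\frac1s)^{-i}$ for $0<s\leq1/e$ and $i=1,2$. Karamata's theorem \cite[\S1.7]{bgt} gives $g_i(\xi)\sim(\log\xi)^{-i}$, and the choice $\xi=\epsilon/s$ in the Chernoff bound shows that both gaps tend to $1$. Hence $-\log\int_t^\infty ds/\xi_i(s)=-\log|y_i(t)|\sim e^{t/i}$. This rules out $\log\xi_1\sim\log\xi_2$, and so it rules out $\rho_1\sim\rho_2$.

We end this section with the identities on which the proofs rest. The rate function of $\mu_t$, evaluated at $y(t')$, is
\begin{equation}
D(t',t)\doteq t'-t-\xi(t)\big(y(t')-y(t)\big)=\int_t^{t'}\Big(1-\frac{\xi(t)}{\xi(s)}\Big)ds. \label{eq:D}
\end{equation}
By the Chernoff bound, the mass that $\mu_t$ puts at or beyond $y(t')$, on the side away from $y(t)$, is at most $e^{-D(t',t)}$. In terms of Fisher length, $D=\int_r^{r'}\int_r^p\sigma(p)\sigma(q)^{-1}dq\,dp$. If $|\kappa|\leq K$ and $d=|r'-r|$, this gives
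\begin{equation}
K^{-2}\big(e^{-Kd}-1+Kd\big)\leq D\leq K^{-2}\big(e^{Kd}-1-Kd\big). \label{eq:Dbounds}
\end{equation}

Let $S$ be the image under $I$ of the measure $e^{I(y)}\mu(dy)$ on $(\ee[X],y^*)$. In coding theory $e^I\mu$ is known as the Shtarkov measure \cite{shtarkov}. To the right of the mean, the tilt $\mu_t$ is $e^{-D(\cdot,t)}S$ when read in the variable $t'$. Moreover,
\begin{equation}
G(t)=\int_{[t,\infty)}e^{t-s}S(ds),\qquad S=G\,dt-dG. \label{eq:GS}
\end{equation}
Thus $G$ and $S$ carry the same information, and the $S$-mass of any interval differs from the integral of $G$ over it by at most $1$.

\section{Comparison with Existing Tail Estimates}

Formula (\ref{eq:esscher}) is the tail form of the saddlepoint approximation of Esscher and Daniels \cite{daniels,jensen}. For a single random variable it is known under smoothness and convexity conditions on the logarithm of the density \cite{bkr93,bnk}. The Tauberian theorems of \cite{fy,bks} start from the transform and add a side condition on the law. Corollary \ref{power} uses neither kind of hypothesis. It says that, within its range, a regular prefactor can only be the saddlepoint prefactor.

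Balkema, Kl\"uppelberg and Resnick proved that the normal law, the gamma laws and their reflections are the only limits of tilts, and they described the domains of attraction through the transform \cite{bkr99,bkr03}. The second equivalence in each of Theorem \ref{three}(a) and (b) is in substance theirs. The new point is that the gap alone forces membership in these classes. The closest earlier statement of this type that we know is Drasin's theorem \cite{drasin}, which deduces regular variation of a monotone function $U$ from convergence of the ratio of $U(x)$ to its Laplace--Stieltjes transform at $1/x$. In Theorem \ref{three}(a), the point at which the transform is evaluated depends on the unknown law. We know of no earlier counterpart to Theorem \ref{main}, in which the tilts need not converge.

We turn to the lower bound of \cite{theo}, which refines that of \cite{bagdasarov}. In our notation it reads $\mu(X\geq y(t))\geq L(t)$, where
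$$L(t)\doteq\sup_{t<t_1<t_2}\big(1-e^{-D(t,t_1)}-e^{-D(t_2,t_1)}\big)\exp\big\{-t_1-\xi(t_1)(y(t_2)-y(t_1))\big\}.$$
It follows from the Chernoff bound for the two tails of $\mu_{t_1}$ outside $[y(t),y(t_2)]$. The concavity of $\Xi$ invoked in \cite{theo} does not hold for all laws, and is not needed for this inequality.

\begin{theorem}
\label{lower}
For an admissible law the following are equivalent:
\begin{enumerate}
\item[(i)] $-\log L(t)\sim t$.
\item[(ii)] $t\log\big(\xi(at)/\xi(t)\big)\to\infty$ for every $a>1$.
\item[(iii)] $\int_t^{at}G\to\infty$ for every $a>1$.
\end{enumerate}
For a tame law, $-\log L(t)-t$ lies between two positive multiples of $\rho(t)$ for all large $t$.
\end{theorem}
\begin{proof}
By convexity of $I$, the exponent in the definition of $L$ satisfies
\begin{equation}
t+\xi(t)(y(t_2)-y(t))\leq t_1+\xi(t_1)(y(t_2)-y(t_1))\leq t_2. \label{eq:exponent}
\end{equation}

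Assume (iii) and take $t_1=at$ and $t_2=a^2t$. The function $D(\cdot,t_1)$ is monotone on each side of $t_1$, and $\int e^{-D(\cdot,t_1)}dS\leq1$. Hence $D(t,t_1)\geq\log S[t,t_1]$ and $D(t_2,t_1)\geq\log S[t_1,t_2]$, and both tend to infinity. So eventually $\frac12e^{-a^2t}\leq L(t)\leq e^{-t}$, which gives (i).

If (ii) fails, then $\log(\xi(at)/\xi(t))\leq M/t$ along a sequence, for some $a>1$ and $M$. Decrease $a$ so that $2M(a-1)<\log2$. By (\ref{eq:D}), for large $t$ in the sequence, $D<\log2$ on $[t,at]^2$. A positive term in the supremum therefore has $t_2>at$. By (\ref{eq:exponent}) its exponent is at least $t+(a-1)te^{-M/t}$, so (i) fails.

Assume (ii). For each $a>1$, (\ref{eq:D}) shows that $D(a^{-2}t,t)$ and $D(a^2t,t)$ tend to infinity. The Chernoff bound for $\mu_t$ then gives $S(a^{-2}t,a^2t)\geq\frac12$ for large $t$. By taking $a$ close to $1$ we can fit any prescribed number of disjoint intervals of this form into $[t,bt]$, for fixed $b>1$. This proves (iii).

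Finally, let $\mu$ be tame. Take $t,t_1,t_2$ at a large fixed Fisher spacing. Then (\ref{eq:Dbounds}) gives $L(t)\geq\frac12e^{-t_2}\geq e^{-t-C\rho(t)}$. Conversely, in a positive term one of the two values of $D$ exceeds $\log2$. So $r(t_2)-r(t)$ is bounded below, and the left side of (\ref{eq:exponent}) is at least $t+c\rho(t)$.
\end{proof}

Thus the two bounds agree on the logarithmic scale in cases (a) and (c) of Theorem \ref{three}, and they do not agree in case (b).

\section{A Nonlinear Integral Equation}

Each tilt is a probability measure. Far out in the tail this says, approximately, that $\int e^{-D(\cdot,t)}dS=1$ for all $t$. Here $S$ is given by the gap and $D$ is a nonlinear functional of $\rho$. We pass to limits in which the equation is exact, and show that its solution is unique.

We use the continuity theorem of \cite{curtiss} in the following form. If moment generating functions converge to a finite limit on an open interval containing $0$, then the laws converge weakly and with all moments, and the limit function is the moment generating function of the limit law on that interval.

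A {\it model} is a pair $(\nu,\lambda)$, where $\lambda\geq0$ and $\nu$ is a centered law whose cumulant function $\Lambda$ is finite near $0$. On the interior $\Theta$ of the domain of $\Lambda$ we require that
\begin{enumerate}
\item the skewness of the tilts is bounded in absolute value by some $2K>0$;
\item the Fisher length $r=\int_0^\eta\sqrt{\Lambda''}$ maps $\Theta$ onto $\R$;
\item $\xi\doteq1+\lambda\eta$ is positive for all $\eta\in\Theta$.
\end{enumerate}
Let $x=\Lambda'(\eta)$ and $\sigma^2=\Lambda''(\eta)$, and let $I$ be the rate function of $\nu$. Put
$$z\doteq x+\lambda I(x),\qquad \rho\doteq dz/dr=\xi\sigma.$$
The variable $z$ ranges over an open interval $J\ni0$, and we regard $\eta,x,I,\xi,\sigma,\rho,r$ as functions of it. Let $D(z',z)$ be the rate function of the tilt at $z$, evaluated at $x(z')$. As in (\ref{eq:D}),
\begin{equation}
D(z',z)=\int_z^{z'}\frac{1-e^{-\lambda\vartheta(s)}}{\lambda}\,ds,\qquad\vartheta(s)\doteq\int_z^s\rho^{-2}, \label{eq:Dmodel}
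\end{equation}
where the integrand is $\vartheta(s)$ if $\lambda=0$.

The bounds (\ref{eq:Dbounds}) hold for models. Together with the Chernoff bound they show that $\nu$ is carried by $x(J)$. Let $S$ be the image of $e^I\nu$ on $J$. The tilt at $z$, read on $J$, is the probability measure
$$Q_z\doteq e^{-D(\cdot,z)}S.$$
Every interval of sufficiently large Fisher length has $Q_z$-mass at least $\frac12$ when $z$ is its midpoint. So $S$ has infinite mass near each end of $J$. Also $\xi\geq\lambda\int_{-\infty}^r dr'/\sigma\geq\lambda/(K\sigma)$, which gives
\begin{equation}
\rho\geq\lambda/K,\qquad 0\leq d\log\xi/dr=\lambda/\rho\leq K. \label{eq:rholow}
\end{equation}

The {\it rescaling} of an admissible law at $t_n$ with scale $R_n$ is the pair $(\nu_n,\lambda_n)$, where $\lambda_n=1/R_n$ and $\nu_n$ is the law of $\xi(t_n)(X-y(t_n))/R_n$ under $\mu_{t_n}$. The definitions above apply to it in the range $t>0$. By (\ref{eq:D}) they give $z=(t-t_n)/R_n$ and $\rho_n(z)=\rho(t)/R_n$. We write $S_n$ and $H_n$ for the images of $S$ and of $G\,dt$ in the variable $z$. By (\ref{eq:GS}),
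\begin{equation}
S_n=H_n-\lambda_nH_n' \label{eq:SH}
\end{equation}
in the sense of distributions on that range.

A model can be rescaled in the same way, at $b\in J$ with scale $R$. We replace $\nu$ by the law of $\xi(b)(x-x(b))/R$ under $Q_b$, and $\lambda$ by $\lambda/R$. The result is a model with the same $K$, and its coordinate is $(z-b)/R$.

\begin{lemma}
\label{compact}
Let $(\nu_n,\lambda_n)$ be models with a common $K$, or rescalings of one tame law at points $t_n\to\infty$. Assume that the variances of the $\nu_n$ are bounded away from $0$ and $\infty$. Then a subsequence converges to a model $(\nu,\lambda)$ in the following sense: $\lambda_n\to\lambda$, $\nu_n\to\nu$ weakly and with all moments, $S_n\to S$ vaguely on $J$, and $r_n,\rho_n,D_n$ converge locally uniformly. For rescalings of a law, $H_n$ also converges vaguely on $J$, to the measure $H$ given by
\begin{equation}
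\int\varphi\,dH=\int\!\!\int_0^\infty\varphi(z-\lambda s)e^{-s}\,ds\,S(dz). \label{eq:H}
\end{equation}
\end{lemma}
\begin{proof}
The lower bounds on $\rho$ show that $\lambda_n$ is bounded. As functions of $r$, the $\log\sigma_n$ are $K$-Lipschitz on intervals that exhaust $\R$, and they are bounded at $0$. Pass to a subsequence along which they converge locally uniformly and $\lambda_n$ converges. The functions $\eta_n,x_n,\Lambda_n,I_n,z_n,\rho_n,D_n$ are obtained from $\sigma_n$ and $\lambda_n$ by integrations and products, so they converge locally uniformly too.

By the continuity theorem, $\nu_n$ converges to a law $\nu$ whose cumulant function on $\eta(\R)$ is $\lim\Lambda_n$. This interval is all of $\Theta$, because the Fisher length is finite at each point of $\Theta$. On this open interval $1+\lambda\eta$ is nonnegative, hence positive. So $(\nu,\lambda)$ is a model. The convergence of $S_n$ follows from that of $\nu_n$, $I_n$ and $z_n$.

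By (\ref{eq:GS}), formula (\ref{eq:H}) holds for $H_n,S_n,\lambda_n$ when $\varphi$ has compact support in $J$ and $n$ is large. If $\varphi$ vanishes above $b_0$ and $b>b_0$, then the region $z\geq b$ contributes at most $\|\varphi\|_\infty e^{-(b-b_0)/\lambda_n}$, since $G\leq1$. If $\lambda=0$ this tends to $0$. If $\lambda>0$, then $J=\R$ by (\ref{eq:rholow}), and we may take $b$ as large as we please. In both cases we can pass to the limit.
\end{proof}

The next lemma obtains the hypotheses of Lemma \ref{compact} from the gap alone.

\begin{lemma}
\label{apriori}
Let $(\nu_n,\lambda_n)$ be rescalings of an admissible law. Suppose that $\lambda_n\to\lambda$ and that $S_n\to S$ vaguely on $J$, where $J$ and $S$ belong to some model $(\nu,\lambda)$. Then the variances of the $\nu_n$ are bounded away from $0$ and $\infty$, and their skewnesses are bounded.
\end{lemma}
\begin{proof}
Given $j\geq1$, choose $a_j<0<b_j$ in $J$ so that $S(a_j,0)$ and $S(0,b_j)$ exceed $e^j$. For large $n$ these points lie in the range of the rescaling, since $S$ has mass beyond them, and the same inequalities hold for $S_n$. As $\int e^{-I_n}dS_n\leq1$, the rate function $I_n$ exceeds $j$ at both points.

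Take $j=1$. The two points at which $I_n=1$ have $x=z-\lambda_n$, so they satisfy $|x|\leq M$ for some $M$ independent of $n$. By convexity, $I_n\geq|x|/M$ for $|x|\geq M$. The Chernoff bound now bounds every moment of $\nu_n$ uniformly in $n$.

It remains to exclude $\nu_n\to\delta_0$ along a subsequence. In that case, for every $\delta>0$,
\begin{equation}
\nu_n(|x|\leq\delta,\ I_n\leq j)\geq1-2e^{-j}-o(1). \label{eq:degenerate}
\end{equation}
If $\lambda=0$, the left side is eventually at most $S_n[-2\delta,2\delta]$. If $\lambda>0$, we use $I_n=(z-x)/\lambda_n\geq0$ to bound it by $\int_{[-\delta,b_j]}e^{-(z-\delta)/\lambda_n}dS_n$. Let $n\to\infty$ and then $\delta\to0$. The two bounds become at most
$$S\{0\}=\nu\{0\}\qquad\mbox{and}\qquad\int_{z\geq0}e^{-z/\lambda}dS=\int_{x\geq0}e^{-x/\lambda}d\nu$$
respectively. Both are less than $1$, because $\nu$ is centered and nondegenerate. This contradicts (\ref{eq:degenerate}) for large $j$.
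\end{proof}

For the next three statements, fix two models $(\nu_1,\lambda)$ and $(\nu_2,\lambda)$ with the same $J$ and $S$, and assume that $\rho_2/\rho_1$ is bounded away from $0$ and $\infty$ on $J$. Distances on $J$ are measured with $r_1$. They are comparable to those measured with $r_2$, because $dr_i=dz/\rho_i$. Constants $C$ depend only on the two models. Define
$$u_b\doteq D_1(\cdot,b)-D_2(\cdot,b),\qquad u\doteq u_0=I_1-I_2,\qquad k(z)\doteq-\int u_z\,dQ^1_z.$$
Then $k(z)\geq0$ is the relative entropy of $Q_z^1$ with respect to $Q_z^2$. We have $x_2=x_1+\lambda u$ and $D_i(z,b)=I_i(z)-I_i(b)-\eta_i(b)(x_i(z)-x_i(b))$. Subtracting, we obtain
\begin{equation}
u(z)=u(b)+\frac{\eta_1(b)-\eta_2(b)}{\xi_2(b)}\big(x_1(z)-x_1(b)\big)+\frac{u_b(z)}{\xi_2(b)}. \label{eq:taylor}
\end{equation}
If $Q_0^1=Q_0^2$, then $u=0$ and $x_1=x_2$ almost everywhere for $S$. Therefore
\begin{equation}
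Q_0^1=Q_0^2\ \Longrightarrow\ \nu_1=\nu_2. \label{eq:same}
\end{equation}

\begin{lemma}
\label{local}
There is $p\geq2$ such that $D_2\leq C(1+D_1)^{p-1}$ and $D_1\leq C(1+D_2)^{p-1}$ on $J\times J$. The functions $k$ and
$$\epsilon(b)\doteq\sup_{z\in J}\frac{|u_b(z)|}{(1+D_1(z,b))^p}$$
are bounded. If $k(z_n)\to0$ and the distance from $b_n$ to $z_n$ stays bounded, then $\epsilon(b_n)\to0$.
\end{lemma}
\begin{proof}
In (\ref{eq:Dmodel}) we have $|\vartheta_2|\leq C|\vartheta_1|$. If $\lambda=0$ or $z'>z$, this gives $D_2\leq CD_1$. Otherwise put $w=e^{\lambda|\vartheta_1(z')|}$. The inequality $e^{Cs}-1\leq Ce^{Cs}(e^s-1)$ for $s\geq0$ gives $D_2\leq Cw^CD_1$. Now change variables to $v=e^{\lambda|\vartheta_1(s)|}$ in (\ref{eq:Dmodel}). By (\ref{eq:rholow}),
$$D_1=\int_1^w\frac{\rho_1^2}{\lambda^2}\,(v-1)\frac{dv}{v}\geq K^{-2}(w-1-\log w).$$
So $w\leq C(1+D_1)$. This proves the first inequality, and the second is symmetric. It follows that $\epsilon$ is bounded. So is $k$, because $Q_z^1(D_1(\cdot,z)\geq j)\leq2e^{-j}$.

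For the last assertion, rescale both models at $z_n$ with scale $\rho_1(z_n)$ and apply Lemma \ref{compact}. Any two simultaneous subsequential limits have the same $\lambda$, $J$ and $S$. By Pinsker's inequality they have the same $Q_0$, so they coincide by (\ref{eq:same}). Hence $u_{b_n}\to0$ uniformly within any fixed distance of $b_n$. At larger distances the ratio defining $\epsilon$ is at most $C/(1+D_1)$, which is uniformly small by (\ref{eq:Dbounds}).
\end{proof}

Let $(Z_m)$ be the Markov chain on $J$ with $Z_0=0$ and transition kernel $Q^1$. The mean of $x_1$ under $Q_z^1$ is $x_1(z)$. Using this and (\ref{eq:taylor}) with $b=z$, we get
\begin{equation}
\int x_1\,dQ^1_z=x_1(z),\qquad\int u\,dQ_z^1=u(z)-\frac{k(z)}{\xi_2(z)}. \label{eq:drift}
\end{equation}
For $a<0<b$ in $J$, let $\tau_a$ be the first time at which $Z_m\leq a$, and $\tau_b$ the first time at which $Z_m\geq b$. From any point of $[a,b]$ the probability of jumping past $b$ is bounded below, so $\tau_a\wedge\tau_b$ has finite mean. By (\ref{eq:taylor}) and Lemma \ref{local}, the $Q_z^1$-means of $|x_1|$ and $|u|$ are bounded for $z\in[a,b]$. Optional stopping at $\tau_a\wedge\tau_b$ is therefore legitimate.

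\begin{lemma}
\label{exit}
Conditionally on $\tau_b=m<\infty$ and on $Z_0,\dots,Z_{m-1}$, the probability that $D_1(Z_m,b)\geq j$ is at most $Ce^{-j}$. The same holds for $\tau_a$ and $D_1(Z_m,a)$. Moreover, for fixed $b$, the ratio $\pp(\tau_a<\tau_b)/\xi_2(a)$ stays bounded as $a\downarrow\inf J$.
\end{lemma}
\begin{proof}
The conditional law of $Z_m$ is $Q^1_z$ conditioned on $[b,\infty)$, where $z=Z_{m-1}<b$. The density of $Q_z^1$ with respect to $Q_b^1$ is decreasing, so this law is stochastically smaller than $Q_b^1$ conditioned on $[b,\infty)$. By Lemma \ref{compact}, every sequence of standardized tilts has a subsequence converging to a centered law of variance one. Hence $Q_b^1[b,\infty)$ is bounded below. The Chernoff bound for $Q_b^1$ now gives the first assertion, and the second is symmetric.

The last assertion is trivial if $\lambda=0$, since then $\xi_2=1$. Let $\lambda>0$, and let $a$ be at distance at least $1$ from $0$, so that $\sigma_i(a)\leq C|x_i(a)|$. By convexity and (\ref{eq:Dbounds}),
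\begin{equation}
|x_i(z')-x_i(z)|\leq C\sigma_i(z)\big(1+D_i(z',z)\big). \label{eq:xD}
\end{equation}
Thus the mean of $x_1$ at an exit through $b$ is at most a constant $C_b$. Optional stopping gives $\pp(\tau_a<\tau_b)\leq C_b/|x_1(a)|$.

Now run the chain with kernel $Q^2$, and let $q>0$ be its probability of leaving $(a,b)$ on the left. Exchanging the two models in (\ref{eq:drift}) shows that, up to the exit time, $x_2$ is a martingale for this chain and $x_1=x_2-\lambda u$ is a supermartingale. By (\ref{eq:xD}), Lemma \ref{local} and the first part of this lemma for $Q^2$, the mean of $|x_1|$ at a left exit is at most $C|x_1(a)|$. Optional stopping for $x_2$ and for $x_1$ gives
$$q\,|x_2(a)|\leq C_b(1-q),\qquad(1-q)\,x_1(b)\leq Cq\,|x_1(a)|.$$
Hence $|x_2(a)|\leq C_b|x_1(a)|$. With $C_b$ changing from term to term, (\ref{eq:rholow}) yields
$$\frac{\pp(\tau_a<\tau_b)}{\xi_2(a)}\leq\frac{C_b}{\xi_2(a)|x_2(a)|}\leq\frac{C_b}{\rho_2(a)}\leq\frac{C_b}{\lambda}.\qedhere$$
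\end{proof}

We can now prove the uniqueness theorem.

\begin{theorem}
\label{unique}
Two models with the same $\lambda$, $J$ and $S$, for which $\rho_2/\rho_1$ is bounded away from $0$ and $\infty$, are equal.
\end{theorem}
\begin{proof}
Suppose that $\nu_1\neq\nu_2$. Then $k(0)>0$ by (\ref{eq:same}). We will show that
\begin{equation}
x_1(a)u(b)-x_1(b)u(a)>0 \label{eq:goal}
\end{equation}
for every $b$ close enough to $\sup J$ and, given $b$, every $a$ close enough to $\inf J$. Exchanging the models replaces $(x_1,u)$ by $(x_1+\lambda u,-u)$, which reverses the sign of the left side. The claim cannot hold for both orders, so it yields a contradiction.

Given $a<0<b$, subtract an affine function of $x_1$ from $u$ to obtain a function $h$ with $h(a)=h(b)=0$. Since $x_1(0)=u(0)=0$, inequality (\ref{eq:goal}) is equivalent to $h(0)>0$. By (\ref{eq:taylor}) there are numbers $c_a$ and $c_b$ such that
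\begin{equation}
h=c_a\big(x_1-x_1(a)\big)+\frac{u_a}{\xi_2(a)}=c_b\big(x_1-x_1(b)\big)+\frac{u_b}{\xi_2(b)}. \label{eq:h}
\end{equation}

The first step is to stop the chain so that the linear terms in (\ref{eq:h}) have the right sign. By Lemma \ref{exit}, the mean of $D_1(\cdot,b')$ at an exit through any level $b'>0$ is at most $C$. This function is convex in $x_1$. By Jensen's inequality and (\ref{eq:Dbounds}), there is a constant $\ell$ such that the mean of $x_1$ at the exit equals $x_1(z)$ for some $z\geq b'$ within distance $\ell$ of $b'$. The corresponding statement holds on the left.

Let $a_0>a$ and $b_0<b$ be the points at distance $\ell$ from $a$ and $b$. We take $a$ and $b$ far enough out that $a_0<0<b_0$. Set
$$a'\doteq\begin{cases}a&\mbox{if }c_a\leq0,\\ a_0&\mbox{if }c_a>0,\end{cases}\qquad
b'\doteq\begin{cases}b&\mbox{if }c_b\geq0,\\ b_0&\mbox{if }c_b<0,\end{cases}$$
and stop the chain when it leaves $(a',b')$. Given a right exit, $c_b(x_1-x_1(b))$ then has nonnegative mean. For $z\geq b'$ we have $D_1(z,b)\leq C+D_1(z,b')$, so Lemma \ref{exit} bounds the mean of $|u_b|$ by $C\epsilon(b)$. The same statements hold at a left exit. Write
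$$\cE(a,b)\doteq\ee\sum_{m<\tau_a\wedge\tau_b}\frac{k(Z_m)}{\xi_2(Z_m)},\qquad\cE(b)\doteq\ee\sum_{m<\tau_b}\frac{k(Z_m)}{\xi_2(Z_m)}.$$
Optional stopping and (\ref{eq:drift}) give
\begin{equation}
h(0)\geq\cE(a_0,b')-C\epsilon(a)\frac{\pp(\tau_{a_0}<\tau_{b'})}{\xi_2(a)}-C\epsilon(b)\frac{\pp(\tau_{b_0}<\infty)}{\xi_2(b)}. \label{eq:key}
\end{equation}

The second step is to let $a\downarrow\inf J$ with $b$ fixed. There are only two possible values of $b'$, and we treat each separately. The first term in (\ref{eq:key}) increases to $\cE(b')$. The weight
$$w(a)\doteq\pp(\tau_{a_0}<\tau_{b'})/\xi_2(a)$$
is bounded, by Lemma \ref{exit} and (\ref{eq:rholow}). If $\cE(b')=\infty$, the right side of (\ref{eq:key}) therefore tends to infinity.

If $\cE(b')<\infty$, then $\cE(b')-\cE(a_0,b')\to0$. On the event $\tau_{a_0}<\tau_{b'}$, this difference includes the term $m=\tau_{a_0}$. By Lemma \ref{exit}, with conditional probability at least $\frac12$ the chain is then within a fixed distance $\ell'$ of $a$, where $\xi_2$ is comparable to $\xi_2(a)$. Hence
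$$w(a)\cdot\inf\{k(z):z\mbox{ is within distance $\ell'$ of }a\}\longrightarrow0.$$
Along any sequence on which $w(a)$ stays away from $0$, Lemma \ref{local} gives $\epsilon(a)\to0$. Since $w$ and $\epsilon$ are bounded, it follows that $w(a)\epsilon(a)\to0$. In all cases,
\begin{equation}
\liminf_{a\downarrow\inf J}h(0)\geq\cE(b_0)-C\epsilon(b)\frac{\pp(\tau_{b_0}<\infty)}{\xi_2(b)}. \label{eq:key2}
\end{equation}

The third step is to let $b\uparrow\sup J$. The last fraction in (\ref{eq:key2}) is at most $1$. If $\cE(b_0)\to\infty$, the right side is eventually positive. Otherwise the expected sum over all $m\geq0$ is finite, and the part with $m\geq\tau_{b_0}$ tends to $0$. The argument of the second step then shows that the last term in (\ref{eq:key2}) tends to $0$, while $\cE(b_0)\geq k(0)>0$. This proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take any sequence $t_n\to\infty$ and rescale both laws with $R_n=\rho_1(t_n)$. By Lemma \ref{compact}, along a subsequence the rescalings of $\mu_1$ converge to a model $(\nu,\lambda)$ with data $J,S,H$. The maps $z\mapsto r_1(t_n+R_nz)-r_1(t_n)$ converge locally uniformly to a homeomorphism of $J$ onto $\R$. So (ii) is equivalent to the statement that $H_{2,n}\to H$ vaguely on $J$ along every such subsequence. In particular, $G_2\sim G_1$ implies (ii).

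Assume (ii). By (\ref{eq:SH}), $S_{2,n}\to S$ as distributions on $J$, and hence vaguely, since the measures are positive. By Lemma \ref{apriori}, $\kappa_2(t_n)$ and $\log(\rho_2(t_n)/\rho_1(t_n))$ are bounded along the subsequence. The original sequence was arbitrary, so $\mu_2$ is tame and $\rho_2/\rho_1$ is bounded away from $0$ and $\infty$ for large $t$.

Along a further subsequence, the rescalings of $\mu_2$ converge to a second model. Its measure agrees with $S$ where both are defined. Each of the two measures is locally finite on its own interval and infinite near the ends, so the intervals coincide. The two limiting functions $\rho$ are comparable. By Theorem \ref{unique} the models are equal. Comparing their variances gives $\rho_2(t_n)/\rho_1(t_n)\to1$, and comparing their higher moments gives the assertion about standardized tilts. Since every sequence has such a subsequence, (i) follows.

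Assume (i). Then $\rho_{2,n}$ and $\rho_{1,n}$ have the same locally uniform limit on $J$. By (\ref{eq:Dmodel}) and the relation $x=z-\lambda_nD_n(z,0)$, the rate functions of $\nu_{2,n}$ converge to that of $\nu$ locally uniformly on $x(J)$. Their Legendre transforms therefore converge on $\Theta$, and $\nu_{2,n}\to\nu$ with all moments. As the sequence was arbitrary, $\mu_2$ is tame. Lemma \ref{compact} now gives $H_{2,n}\to H$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Let $W$ be a gamma variable with shape $\alpha$ and unit scale. In cases (a), (b) and (c) we use the scales $R=1$, $R=t$ and $R=R(t)$ respectively, and the following models, whose data are found by direct computation:
$$\begin{array}{cccccc}
&\nu&\lambda&J&\rho&S=H\\[4pt]
{\rm(a)}&\mbox{law of }\alpha-W&1&\R&\sqrt\alpha&\dfrac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}\,dz\\[10pt]
{\rm(b)}&\mbox{law of }W/\alpha-1&0&(-1,\infty)&\dfrac{1+z}{\sqrt\alpha}&\dfrac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\,\dfrac{dz}{1+z}\\[10pt]
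{\rm(c)}&N\big(0,\frac1{2\pi}\big)&0&\R&\dfrac1{\sqrt{2\pi}}&dz
\end{array}$$

Assume the stated condition on $G$. It gives $H_n\to H$ for every sequence $t_n\to\infty$, and then $S_n\to S$ by (\ref{eq:SH}). By Lemma \ref{apriori}, $\mu$ is tame and $\rho$ is comparable to $R$ for large $t$.

The ratio $R(t+zR(t))/R(t)$ equals $1$ in case (a) and $1+z$ in case (b). In case (c) it tends to $1$. Indeed, the hypothesis for negative $a$ forces $R(t)=o(t)$, so $t'=t+zR(t)\to\infty$. Then $\int_t^{t'+R(t')}G\to z+1$, and monotonicity of the integral gives $(t'+R(t')-t)/R(t)\to z+1$. Thus the function $\rho$ of any limit model is comparable on $J$ to the one in the table. As in the preceding proof, Theorem \ref{unique} shows that every limit model is the one in the table. Its variance and skewness give the limits of $\rho/R$ and of $\kappa$.

Conversely, let $\kappa(t)\to\kappa_\infty$. Then $\mu$ is tame. The last relation in (\ref{eq:dr}) shows that $\rho\to1/|\kappa_\infty|$ if $\kappa_\infty<0$, that $\rho\sim\kappa_\infty t$ if $\kappa_\infty>0$, and that $\rho\to\infty$ if $\kappa_\infty=0$. In the last case put $R=\sqrt{2\pi}\rho$. Every limit model has $\sigma=\sigma(0)e^{\kappa_\infty r}$, with $\sigma(0)$ and $\lambda$ as in the table, so it is the model in the table. Lemma \ref{compact} gives $H_n\to H$, and $H$ has no atoms. This is the stated condition in cases (b) and (c). In case (a) it gives convergence of the averages of $G$ over intervals of any fixed length. Since $e^{-t}G(t)$ is nonincreasing, $G$ itself converges.

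It remains to identify the regularly varying classes. In case (a), $\xi^*=\infty$ by (\ref{eq:ode}), and $\xi^2\Lambda''(\xi)\to\alpha$. Hence $y^*<\infty$ and $\xi(y^*-\Lambda'(\xi))\to\alpha$. So $e^{-\xi y^*}g(\xi)$ is regularly varying with index $-\alpha$. By Karamata's Tauberian theorem \cite[\S1.7]{bgt}, this is equivalent to the stated condition on the tail. In case (b), (\ref{eq:ode}) gives $\xi^*<\infty$, $\xi^*-\xi\sim\alpha\xi^*/t$ and $y\sim t/\xi^*$. So $(\xi^*-\xi)\Lambda'(\xi)\to\alpha$, and $g(\xi^*-s)$ is regularly varying with index $-\alpha$. In the other direction, regular variation makes the moment generating function of $\xi(y^*-X)$ in case (a), or of $(\xi^*-\xi)X$ in case (b), converge under $\mu_t$ to that of $W$. The skewness then converges to the stated limit.
\end{proof}

\section{Conclusions and Future Steps}

We have shown that, for admissible laws whose tilts have bounded skewness, the averaged gap in the Chernoff bound and the function $I'^2/I''$ determine each other asymptotically. Among all admissible laws, we have characterized by their gaps those whose tilted skewness has a finite limit, and those for which the lower bound of \cite{theo} matches the Chernoff bound on the logarithmic scale.

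The example in Section 2 shows that $\rho$ is too fine an invariant when the skewness is unbounded, and we do not know what should replace it there. Nor have we described which irregular functions occur as gaps. Our arguments use compactness and give no rate of convergence, so a quantitative form of Theorem \ref{unique} would be useful. Finally, the measure $e^I\mu$ and the chain of tilts make sense in any dimension, but the stopping argument uses the order of the real line. Whether the gap retains this much information for random vectors remains open.

\end{document}
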